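\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\1}{\operatorname{\mathsf{1}}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{An Accurate Union Bound Forces One Big Jump\\ For Independent Symmetric Summands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_n$ be a sum of independent symmetric random variables $X_i$, with no regularity assumed of their tails. Suppose that $\P(S_n>y)\le K\sum_i\P(X_i>y)$ for all $y\ge x$, and let $p=\sum_i\P(X_i>x)$. We show that, if $K\downarrow1$ and $p\to0$, then conditioning on $S_n>x$ asymptotically makes one summand exceed $x$ and leaves the others unaffected. For identically distributed summands, the worst-case error as $p\to0$ is exactly $\sqrt{1-1/K}$. In general the error is at most a constant times a power of $K-1+p$, and the exponent cannot exceed $1/4$. A sharp bound is also given for independent identically distributed asymmetric summands whose partial sums are nonnegative with probability bounded away from $0$.
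\end{abstract}

\section{Introduction, summary, and discussion.}

Throughout, $n\ge2$, the real random variables $X_1,\dots,X_n$ are independent, and $S_n:=X_1+\dots+X_n$. For $y>0$, put
\[
N_y:=\#\{i\colon X_i>y\},\qquad U(y):=\E N_y=\sum_i\P(X_i>y).
\]

A theorem of Heyde \cite{heyde} concerns identically distributed summands for which $S_n/B_n$ has a stable limit law of index $\alpha\in(0,2)\setminus\{1\}$ with full support. It states that, if $n\to\infty$ and $x/B_n\to\infty$, then
\begin{equation}\label{eq:heyde}
\P(|S_n|>y)\sim\P\big(\max_i|X_i|>y\big)\quad\text{uniformly in }y\ge x.
\end{equation}
For other conditions leading to such relations, see \cite{pin85,dds}.

Relation \eqref{eq:heyde} is customarily read as saying that a single summand causes the deviation. This reading has been justified under various assumptions on the tails. Armend\'ariz and Loulakis \cite{al} described, in total variation, the conditional law of subexponential summands. They work in a range where the equivalence holds and, in addition, the tail is insensitive to shifts of the typical size of $S_n$. Berger, Birkner, and Yuan \cite{bby} studied the conditional law in normal and stable domains of attraction. Pinelis \cite{pin21}, whose note prompted this one, treated all large deviations for symmetric summands with a density of order $|u|^{-1-\alpha}$ at infinity, $0<\alpha<2$.

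We ask whether \emph{the equivalence by itself forces its customary reading}. The equivalence says that two events have nearly equal probabilities, and the reading says that they nearly coincide. For nonnegative summands one event contains the other, and there is nothing to prove. For signed summands, a large summand may be offset by the rest, and a large sum may occur without a large summand. These two effects can cancel; see Remark~\ref{rem:fail}.

We show that the answer is nevertheless positive under either of the following conditions, where $\rho\in(0,1]$.
\begin{itemize}
\item[(S)] Each $X_i$ is symmetric about $0$. The laws of the $X_i$ may differ.
\item[(P$_\rho$)] The $X_i$ are identically distributed, and $\P(S_m\ge0)\ge\rho$ for every $m\ge1$, where $S_m$ is the sum of $m$ independent copies of $X_1$.
\end{itemize}
Condition (P$_\rho$) holds for some $\rho>0$ in Heyde's setting, and also for every law with mean zero and finite variance. We work with right tails, which under (S) covers \eqref{eq:heyde} as well.

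Let $Q_y$ be the law obtained by choosing an index $i$ with probability $\P(X_i>y)/U(y)$ and then conditioning $(X_1,\dots,X_n)$ on $X_i>y$. Let $d(y)\in[0,1]$ be the total variation distance between $Q_y$ and the law of $(X_1,\dots,X_n)$ given $S_n>y$.

\begin{theorem}\label{th:equiv}
Assume {\rm(S)}, or {\rm(P$_\rho$)} with a fixed $\rho$, and let $U(y)>0$ for all $y>0$. Let $n$, the laws of the summands, and $x>0$ vary in any way such that $U(x)\to0$. Then the following statements, each understood uniformly in $y\ge x$, are equivalent:
\begin{itemize}
\item[\rm(i)] $\P(S_n>y)\le(1+o(1))\,U(y)$;
\item[\rm(ii)] $\P(S_n>y)\sim\P(\max_iX_i>y)$;
\item[\rm(iii)] $\P(N_y=1\mid S_n>y)\to1$;
\item[\rm(iv)] $d(y)\to0$.
\end{itemize}
\end{theorem}

Thus the upper half of the equivalence already yields the lower half and the whole conditional picture. To state the inequalities behind this, fix $x>0$ and $K\ge1$, and suppose that
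\begin{equation}\label{eq:H}
p:=U(x)\in(0,\tfrac12)\qquad\text{and}\qquad \P(S_n>y)\le K\,U(y)\ \text{ for all }y\ge x.
\end{equation}
Put
\[
\Delta:=1-\frac{\P(S_n>x,\ N_x=1)}{Kp},\qquad
\delta:=1-\frac{1-2p}K\le K-1+2p.
\]
The number $\Delta$ controls all the errors of interest. As is checked in Section~\ref{sec:proofs}, if $\P(S_n>x)>0$, then
\begin{equation}\label{eq:errors}
\P(S_n>x)\ge(1-\Delta)Kp,\qquad \P(N_x\ne1\mid S_n>x)\le\Delta,\qquad d(x)\le\Delta.
\end{equation}

\begin{theorem}\label{th:bounds}
Assume \eqref{eq:H}.
\begin{itemize}
\item[\rm(a)] If the summands are symmetric and identically distributed, then $\Delta\le\sqrt\delta$.
\item[\rm(b)] If {\rm(P$_\rho$)} holds and $K>1$, then $\Delta\le(1-1/K)^\rho\,e^{p/(K-1)}$.
\item[\rm(c)] If {\rm(S)} holds, then $\Delta\le3\delta^\gamma$, where $\gamma>0$ is an absolute constant.
\end{itemize}
\end{theorem}

As $p\to0$, the bounds in (a) and (b) are exact for every $n$ and every $K>1$. Moreover, in the extremal examples the exceptional deviations are shared equally by all the summands. Write
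\[
\chi:=\P(X_1=\dots=X_n\le x\mid S_n>x),
\]
so that $\chi\le d(x)\le\Delta$ and $\chi\le\P(N_x\ne1\mid S_n>x)$.

\begin{proposition}\label{prop:sharp}
{\rm(a)} Fix $n\ge2$, $K>1$, and $\rho\in(0,1)$. There are examples satisfying \eqref{eq:H} and {\rm(P$_\rho$)}, symmetric if $\rho=1/2$, with $p$ arbitrarily small and $\chi$ arbitrarily close to $(1-1/K)^\rho$.

{\rm(b)} Fix $K\in(1,2)$. There are examples with $n=2$ satisfying \eqref{eq:H} and {\rm(S)}, with $p$ arbitrarily small and $\chi>(K-1)^{1/4}/32$.
\end{proposition}

For $\rho=1$, exactness is immediate from the trivial bound $\Delta\ge1-1/K$.

\begin{remark}
By Proposition~\ref{prop:sharp}(b), the square-root bound fails without identical distribution, and $\gamma$ cannot exceed $1/4$. Our proof, which is not optimized, gives $\gamma=1/21097$. The best exponent in (c) is not determined here. \qed
\end{remark}

\begin{remark}
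In case (a), the first inequality in \eqref{eq:errors} gives
\[
\P(S_n>x)\ge\frac{(1-2p)\,p}{1+\sqrt{1-(1-2p)/K}}.
\]
As $K\to\infty$, this agrees to first order in $p$ with the classical bound $\frac14(1-e^{-2p})$ of \cite[Section~V.5]{feller}, which is used in \cite{pin21}. For small $p$, any finite $K$ improves the classical coefficient $1/2$ of $p$. \qed
\end{remark}

\begin{remark}
Theorem~1 of \cite{pin21} assumes $nx^{-\alpha}\to0$ and takes $b,c\in(0,1)$. It asserts that, given $S_n>x$, with probability tending to $1$ one summand exceeds $x$, the others lie in $[-cx,cx]$, and their sum lies in $[-bx,bx]$. This is proved when $nx^{-\alpha}=o(\min(c^{2\alpha},b^2c^{\alpha-2}))$. The case $b=c=1/2$ gives (i), and hence (iv). So the assertion holds exactly when
\[
\P\big(|S_{n-1}|\le bx,\ \max_{j<n}|X_j|\le cx\big)\to1.
\]
By \cite[Proposition~2]{pin21} and the order of the tail, this is equivalent to $nx^{-\alpha}=o(\min(b,c)^\alpha)$. \qed
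\end{remark}

\begin{remark}\label{rem:fail}
Some condition such as (S) or (P$_\rho$) is needed, as a known type of example shows; cf.\ \cite[Section~3.2]{fkz}. Take the convolution equivalent law with density proportional to $e^{-u}/(1+u^2)$ on $(0,\infty)$, and shift it to the left until $\E e^{X_1}=1$. As $y\to\infty$,
\[
\P(S_2>y)\sim2\P(X_1>y),\qquad \P(S_2>y\mid X_1>y)\to\E\min(1,e^{X_2})<1.
\]
Independence cannot be reduced to independence of the signs, either. Attach two independent random signs to one variable with tail $1/y$, $y\ge1$. Then \eqref{eq:heyde} is an identity for $y\ge2$, although the two summands are equal whenever $S_2\ne0$. \qed
\end{remark}

\section{Proofs.}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th:equiv}]
We first verify \eqref{eq:errors}. Its first two inequalities follow from the definition of $\Delta$ and from $\P(S_n>x)\le Kp$. Relative to the unconditional law, the two laws compared in $d(x)$ have densities $N_x/p$ and $\1(S_n>x)/\P(S_n>x)$. Both are at least $1/(Kp)$ on $\{S_n>x,\ N_x=1\}$. Since $1-d(x)$ is the expectation of their minimum, $d(x)\le\Delta$.

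Now assume (i). There is $K\to1$, with $K\ge1+U(x)$, such that \eqref{eq:H} eventually holds with any $y\ge x$ in place of $x$. By Theorem~\ref{th:bounds}, proved below, the corresponding values of $\Delta$ tend to $0$ uniformly in $y$. So \eqref{eq:errors} gives (iii), (iv), and $\P(S_n>y)\sim U(y)$. Next,
\[
(1-U(y))\,U(y)\le\P(N_y=1)\le\P(\max_iX_i>y)\le U(y).
\]
This yields (ii), and it also shows that each of (ii) and (iii) implies (i). Lastly, (iv) implies (iii), because $Q_y(N_y=1)\ge1-U(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bounds}]
We use three lemmas, all in the following setting. The random variables $Y_1,\dots,Y_n$ are independent. The pair $(I,Z)$ takes values in $\{1,\dots,n\}\times(0,\infty)$ and is independent of them. We put
\begin{equation}\label{eq:setting}
R_i:=\sum_{j\ne i}Y_j,\qquad Z':=Z+R_I.
\end{equation}
One should think of $Z$ as the overshoot of the large summand and of $Z'$ as that of the sum.

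\begin{lemma}\label{lem:reduce}
Assume \eqref{eq:H}. Let $B\subseteq(-\infty,x]$ be an interval, let $0<q\le\min_i\prod_{j\ne i}\P(X_j\in B)$, and put $s:=q/K$. Give $Y_j$ the law of $X_j$ conditioned on $X_j\in B$, and let $\P(I=i,\,Z>t)=\P(X_i>x+t)/p$ for $t\ge0$. Then
\begin{equation}\label{eq:super}
s\P(Z'>t)\le\P(Z>t)\quad\text{for all real }t,
\end{equation}
and $\Delta\le1-s\P(Z'>0)$.
\end{lemma}

\begin{proof}
The $n$ events $\{X_i>x,\ X_j\in B\text{ for all }j\ne i\}$ are disjoint and contained in $\{N_x=1\}$. Hence, for $t\ge0$,
\[
qp\P(Z'>t)\le\P(S_n>x+t,\ N_x=1)\le KU(x+t)=Kp\P(Z>t).
\]
This proves \eqref{eq:super} for $t\ge0$, and the case $t<0$ is trivial. The first inequality at $t=0$ is the bound on $\Delta$.
\end{proof}

The second lemma compares a supersolution of Lindley's equation with a first passage problem. This device is familiar from queueing theory; cf.\ Kingman \cite{kingman}. We combine it with Sparre Andersen's identity \cite[Section~XII.7, Theorem~1, for weak ladder epochs]{feller}: if $(W_m)$ is any random walk started at $0$, $\tau:=\inf\{m\ge1\colon W_m\ge0\}$, and $0<s<1$, then, with $s^\infty:=0$,
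\begin{equation}\label{eq:SA}
1-\E s^\tau=\exp\Big(-\sum_{m\ge1}\frac{s^m}m\P(W_m\ge0)\Big).
\end{equation}

\begin{lemma}\label{lem:ladder}
Suppose that the $Y_j$ are identically distributed and that \eqref{eq:super} holds with $s\in(0,1)$. Let the steps of $(W_m)$ have the law of $R_1$. Then $s\P(Z'>0)\ge\E s^\tau$.
\end{lemma}

\begin{proof}
Here $R_I$ has the law of $R_1$ and is independent of $Z$. With $u(t):=\P(Z>t)$, inequality \eqref{eq:super} reads $s\E u(t-R_1)\le u(t)$. Thus $s^mu(-W_m)$, $m\ge1$, is a nonnegative supermartingale. Since $Z>0$, we have $u(-W_\tau)=1$ on $\{\tau<\infty\}$. Stopping at $\min(\tau,m)$ gives
\[
s\P(Z'>0)=s\E u(-W_1)\ge\E s^\tau\1(\tau\le m).
\]
It remains to let $m\to\infty$.
\end{proof}

If the $Y_j$ have different laws, then $R_I$ may depend on $Z$, and no single random walk is available. We use instead the fact that, at any given scale, at most one of the $R_i$ can be much smaller than the largest of them.

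\begin{lemma}\label{lem:general}
Suppose that the $Y_j$ are symmetric, that $\delta\in(0,1)$, and that
\begin{equation}\label{eq:additive}
\P(Z'>t)\le\P(Z>t)+\delta\quad\text{for all real }t.
\end{equation}
Then $\P(Z'\le0)\le\frac32\delta^\gamma$, where $\gamma:=1/(289\cdot73)$.
\end{lemma}

\begin{proof}
For $t>0$, let $h_i(t):=\E\min(1,R_i^2/t^2)$. By symmetry, $\P(R_i\le-t)\le h_i(t)/2$. So it is enough to prove that
\begin{equation}\label{eq:goal}
\E h_I(Z)\le3\delta^\gamma.
\end{equation}
Adding to $Z$ an independent variable uniform on $(0,\eta)$ preserves \eqref{eq:additive}, and the $h_i$ are bounded and continuous. Letting $\eta\to0$ at the end, we may assume that each function
\[
F_i(t):=\P(I=i,\ Z\le t)
\]
has a bounded density $f_i$. For $t\in[0,\infty]$, put
\[
G(t):=\delta+\sum_i\int_t^\infty h_if_i,\qquad
T_i:=\sum_{j\ne i}F_j,\qquad V:=\sum_iF_iT_i\le1.
\]
All these functions are Lipschitz on $[0,\infty)$, and derivatives below are taken almost everywhere.

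\smallskip\noindent\emph{Step 1: an inequality at each scale.} We claim that
\begin{equation}\label{eq:scale}
\sum_iF_i(t)h_i(t)\le72\,G(t)\quad\text{for all }t>0.
\end{equation}
For real $z$ and $r\ge0$, let
\[
\psi(z):=\int_{-\infty}^z(2-|u-2|)_+\,du,\qquad
D(z,r):=\frac{\psi(z+r)+\psi(z-r)}2-\psi(z).
\]
The function $\psi$ increases from $0$ to $4$ on $[0,4]$, and
\[
\partial_rD(z,r)=\tfrac12\big(\psi'(z+r)-\psi'(z-r)\big).
\]

If $0<z\le1$, this derivative is nonnegative, because $z+r$ is no farther from $2$ than $z-r$ is. If also $r\le1$, it equals $\frac12(z+r-(z-r)_+)\ge r/2$. Therefore
\begin{equation}\label{eq:D1}
D(z,r)\ge\tfrac14\min(1,r^2)\quad\text{for }0<z\le1.
\end{equation}

For every $z>0$ we have $D\ge-\psi(z)/2\ge-2$. Also $D\ge-r^2/2$, since $\psi'$ is $1$-Lipschitz. If $z\le6$, then $r^2/2\le18r^2/z^2$. If $z>6$, then $D=0$ for $r\le z/3$, while $2\le18r^2/z^2$ for $r>z/3$. Therefore
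\begin{equation}\label{eq:D2}
D(z,r)\ge-18\min(1,r^2/z^2)\quad\text{for }z>0.
\end{equation}

By the symmetry of the $R_i$ and by \eqref{eq:additive},
\begin{align*}
\E D(Z/t,|R_I|/t)&=\E\psi(Z'/t)-\E\psi(Z/t)\\
&=\int_0^4\psi'(u)\big(\P(Z'>tu)-\P(Z>tu)\big)\,du\le4\delta.
\end{align*}
Use \eqref{eq:D1} on $\{Z\le t\}$ and \eqref{eq:D2} on $\{Z>t\}$. This gives
\[
\tfrac14\sum_iF_i(t)h_i(t)-18\,(G(t)-\delta)\le4\delta,
\]
and \eqref{eq:scale} follows.

\smallskip\noindent\emph{Step 2: reduction to one index.} Let $A$ and $A'$ be independent and symmetric. Then $\P(|A|>u)\le2\P(|A+A'|>u)$ for $u\ge0$. Also, by averaging over the sign of $A'$,
\[
\E\min(1,(A+A')^2)\le\E\min(1,A^2)+\E\min(1,A'^2).
\]
For distinct $i,j,l$, write $R_i=(R_i-Y_j)+Y_j$. The first term is a subsum of $R_j$, and the second is a subsum of $R_l$. The two inequalities just stated thus give
\[
h_i\le2(h_j+h_l).
\]
Summing over ordered pairs of distinct $j,l$ different from $i$, and then using \eqref{eq:scale}, we obtain
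\[
h_iV=2T_iF_ih_i+\sum_{j,l}h_iF_jF_l
\le2T_iF_ih_i+4T_i\sum_{j\ne i}F_jh_j\le288\,T_iG.
\]
Since $G'=-\sum_if_ih_i$ and $V'=2\sum_if_iT_i$, it follows that $-G'V\le144\,GV'$. So $GV^{144}$ is nondecreasing, and hence $GV^{144}\le G(\infty)=\delta$.

Put $\theta:=\delta^{1/289}$ and $a:=\sup\{t\ge0\colon V(t)\le\theta^2\}\in(0,\infty]$. If $a<\infty$, then $V(a)=\theta^2$, so that $G(a)\le\delta\theta^{-288}=\theta$. If $a=\infty$, then $G(a)=\delta\le\theta$. Choose $k$ minimizing $T_k(a)$. Then
\[
\theta^2\ge V(a)\ge T_k(a)\sum_iF_i(a)\ge T_k(a)^2.
\]
We have shown that
\begin{equation}\label{eq:one}
G(a)\le\theta\quad\text{and}\quad T_k(a)\le\theta.
\end{equation}

\smallskip\noindent\emph{Step 3: the remaining index.} For $t\in[0,a]$, let $H(t):=2\theta+\int_t^ah_kf_k$. By \eqref{eq:one} and $h_i\le1$, we have $G\le H$ on $[0,a]$. So, by \eqref{eq:scale},
\[
(HF_k^{72})'=F_k^{71}f_k\,(72H-F_kh_k)\ge0,
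\]
and hence $HF_k^{72}\le2\theta$ on $[0,a]$.

Put $\omega:=\theta^{1/73}=\delta^\gamma$ and $b:=\sup\{t\in[0,a]\colon F_k(t)\le\omega\}$. If $b<a$, then $F_k(b)=\omega$, so that $H(b)\le2\theta\omega^{-72}=2\omega$. If $b=a$, then $H(b)=2\theta\le2\omega$. In both cases,
\[
\E h_I(Z)\le G(0)\le H(0)\le H(b)+F_k(b)\le3\omega,
\]
which is \eqref{eq:goal}.
\end{proof}

The three parts of Theorem~\ref{th:bounds} now follow.

For (a) and (c), apply Lemma~\ref{lem:reduce} with $B=[-x,x]$ and $q=1-2p$. Then $s=1-\delta\in(0,1)$, and the $Y_j$ are symmetric. In case (a), $\P(W_m\ge0)\ge1/2$ for all $m$. So Lemma~\ref{lem:ladder} and \eqref{eq:SA} give
\[
\Delta\le1-\E s^\tau\le\exp\Big(-\sum_{m\ge1}\frac{s^m}{2m}\Big)=\sqrt\delta.
\]
In case (c), \eqref{eq:super} implies \eqref{eq:additive}. So Lemma~\ref{lem:general} gives
\[
\Delta\le1-s\P(Z'>0)\le\delta+\P(Z'\le0)\le3\delta^\gamma.
\]

For (b), take $B=(-\infty,x]$ and $q=\P(X_1\le x)^{n-1}$. Then $q^m\P(W_m\ge0)$ is the probability that $m(n-1)$ independent copies of $X_1$ are all at most $x$ and have a nonnegative sum. This probability is at least $\rho-mp$. By Lemmas~\ref{lem:reduce} and~\ref{lem:ladder} and by \eqref{eq:SA},
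\[
\Delta\le\exp\Big(-\sum_{m\ge1}\frac{\rho-mp}{mK^m}\Big)=(1-1/K)^\rho\,e^{p/(K-1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Both parts rest on one construction, which turns a model of the form \eqref{eq:setting} into summands satisfying \eqref{eq:H}.

\smallskip\noindent\emph{The construction.} Suppose that $Z\ge1$, and that $Z$ and the $Y_j$ have a finite absolute moment of some order $\beta>0$. Decrease $\beta$ so that $n^\beta<K$. Suppose also that, for some $w>0$ and $K_0\in(1,K)$,
\begin{equation}\label{eq:model}
\P(Z'>t)+w\le K_0\big(\P(Z>t)+w\big)\quad\text{for all }t\ge0.
\end{equation}
Put $c:=K_0(1+w)-\P(Z'>0)-w>0$, and let $\Pi$ have the tail $u^{-\beta}$, $u\ge1$. Let $\ep\downarrow0$ and $x:=\ep^{-2/\beta}$, so that $x^{-\beta}=o(\ep)$. Define measures on $(0,\infty)$ by
\[
\lambda_i(\cdot):=\ep\P(I=i,\ x+Z\in\cdot)+\frac{\ep w}n\P(2nx\Pi\in\cdot)
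+(c\ep)^{1/n}\1\Big(\frac{x+1}n\in\cdot\Big).
\]
Their total masses $|\lambda_i|$ tend to $0$. Give $X_i$ the law $\lambda_i+\nu_i$, with $\nu_i$ chosen in one of two ways.
\begin{itemize}
\item If the $Y_j$ are symmetric, $\nu_i$ is the reflection of $\lambda_i$ about $0$ plus $1-2|\lambda_i|$ times the law of $Y_i$. Then $X_i$ is symmetric.
\item Otherwise, our $Y_j$ will have everywhere positive densities, and $\nu_i$ is the law of $Y_i$ with its left tail of mass $|\lambda_i|$ removed. Then $X_i$ is stochastically larger than $Y_i$ for small $\ep$.
\end{itemize}
In both cases $\nu_i$ tends to the law of $Y_i$ in total variation and is dominated by that law on $(0,\infty)$.

Call a summand \emph{large} if it is drawn from one of the first two terms of $\lambda_i$, \emph{medium} if from the third, and \emph{small} if from $\nu_i$. Uniformly in $0\le t\le(2n-1)x$, the contributions to $\P(S_n>x+t)$ are as follows.
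\begin{itemize}
\item Two or more large summands contribute $O(\ep^2)$.
\item Exactly one large summand contributes $\ep(\P(Z'>t)+w+o(1))$. Indeed, the other summands are close to the $Y_j$ in total variation, and $\P(2nx\Pi+R_i>2nx)\to1$.
\item The event that all summands are medium contributes $c\ep\1(t<1)$.
\item In the remaining case, $S_n>x$ forces a small summand to exceed $(x-n+1)/n^2$. This contributes $O(x^{-\beta})=o(\ep)$.
\end{itemize}
Thus, uniformly in this range of $t$,
\begin{align*}
\P(S_n>x+t)&=\ep\big(\P(Z'>t)+w+c\1(t<1)+o(1)\big),\\
U(x+t)&=\ep\big(\P(Z>t)+w+o(1)\big).
\end{align*}
The ratio of these is at most $K_0+o(1)$. For $t\ge1$ this follows from \eqref{eq:model}, and for $t<1$ from $Z\ge1$ and the choice of $c$. For $y\ge2nx$, Markov's inequality gives
\[
\P(S_n>y)\le U(y/n)\le O(y^{-\beta})+\ep w\,(2n^2x/y)^\beta\le(n^\beta+o(1))\,U(y)
\]
uniformly, because $U(y)\ge\ep w(2nx/y)^\beta$ and $\ep x^\beta\to\infty$.

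So \eqref{eq:H} holds for all small $\ep$, and $p\to0$. Since every large summand exceeds $x$, the list of contributions also shows that
\begin{equation}\label{eq:chi}
\chi\longrightarrow\frac c{K_0(1+w)}=1-\frac{\P(Z'>0)+w}{K_0(1+w)}.
\end{equation}

\smallskip\noindent\emph{Part} (a). Let $C$ be a Cauchy variable shifted so that $\P(C\ge0)=\rho$, and let the $Y_j$ be copies of $\sigma C$, where $\sigma>0$. Every sum of independent copies of $Y_1$ is nonnegative with probability $\rho$. Take $K_0\in(1,K)$ and $s:=1/K_0$. Let the steps of $(W_m)$ have the law of $R_1$, let $\kappa$ be independent of this walk with $\P(\kappa\ge m)=s^m$ for $m=0,1,\dots$, and put
\[
M:=\max_{0\le m\le\kappa}W_m.
\]
Then $\E M^{1/2}\le\E\kappa\,\E|R_1|^{1/2}<\infty$. Take $M$ independent of the $Y_j$. Conditioning on the first step gives
\begin{equation}\label{eq:lindley}
\P(M>t)=s\P(M+R_1>t)\quad\text{for }t\ge0.
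\end{equation}
Since the steps have a continuous law, \eqref{eq:SA} gives $\P(M>0)=\E s^\tau=1-(1-s)^\rho$.

Let $Z:=1+M$, and let $I$ be uniform and independent of everything else. Then \eqref{eq:model} holds for every $w>0$: by \eqref{eq:lindley} if $t\ge1$, and trivially if $t<1$. The resulting $X_i$ are identically distributed, satisfy (P$_\rho$), and are symmetric if $\rho=1/2$.

The law of $(M+R_1)/\sigma$ is continuous and does not depend on $\sigma$. Hence, as $\sigma\to\infty$,
\[
s\P(Z'>0)=s\P(M+R_1>-1)\longrightarrow\P(M>0)=1-(1-s)^\rho.
\]
Taking $\sigma$ large, $w$ small, and $K_0$ close to $K$ brings the limit in \eqref{eq:chi} arbitrarily close to $(1-1/K)^\rho$.

\smallskip\noindent\emph{Part} (b). For an integer $k\ge1$, let $\zeta_k$ take values in $\{1,\dots,k\}$, with $\P(\zeta_k>m)=(1-m/k)^2$ for $m=0,\dots,k$. Let $\xi$ be an independent random sign, and put $g_k(t):=\P(\zeta_k+\xi>t)-\P(\zeta_k>t)$. Taking second differences, we find that
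\[
g_k\le-\frac1{2k}\ \text{ on }[0,1),\qquad g_k\le\frac1{k^2}\ \text{ on }[1,k+1),\qquad g_k=0\ \text{ on }[k+1,\infty).
\]

Let $j:=\lceil(K-1)^{-1/4}\rceil$, $k:=2j$, and $l:=2j^2$. Let $Y_1$ and $Y_2$ be distributed as $(k+1)\xi$ and $\xi$, respectively. Let $I$ be uniform on $\{1,2\}$. Give $Z$ the law of $\zeta_k$ when $I=1$, and the law of $(k+1)\zeta_l$ when $I=2$. Then
\[
\P(Z'>t)-\P(Z>t)=\tfrac12g_k(t)+\tfrac12g_l\Big(\frac t{k+1}\Big).
\]
For $0\le t<k+1$, this is at most $\frac12(k^{-2}-(2l)^{-1})=0$. For $t\ge k+1$, it is at most $1/(2l^2)=1/(8j^4)$. So \eqref{eq:model} holds with $w=1$ and $K_0:=1+1/(8j^4)<K$.

Finally, $\P(Z'\le0)\ge-\frac12g_k(0)\ge1/(8j)$. The limit in \eqref{eq:chi} therefore exceeds
\[
\tfrac12\P(Z'\le0)\ge\frac1{16j}\ge\frac{(K-1)^{1/4}}{32}.\qedhere
\]
\end{proof}

\end{document}
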